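# Minimum time connection between steady states with non-repulsive potentials: beyond the harmonic trap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum time needed to connect two states of an overdamped system with $n$ degrees of freedom, whose baths may have different temperatures. The potential may be any convex function, with arbitrarily large stiffness. We obtain three results. (i) At a fixed tolerance in total variation, and up to a constant factor in the size of the target, the minimum time is set by the products of the $k$ largest widths of the two states, $k=1,\dots,n$. This covers all non-equilibrium steady states of harmonic traps and all equilibrium states of convex traps, with a constant that depends only on $n$ and the tolerance. Harmonic protocols are limited by each width separately. They can be slower by an unbounded factor, even between steady states of the Brownian gyrator. (ii) For needle-shaped initial states and any target density, we find the sharp prefactor of the minimum time, in the limit of a long needle followed by a small tolerance. Here at most one bath may be colder than the others. (iii) In one dimension, we find the exact minimum time from any initial state to any target density. The gain in higher dimensions comes from folding the distribution, which a convex potential can do in an arbitrarily short time.

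## I. Introduction

Swift state-to-state transformations take a system to a prescribed state faster than it would relax there [1,2]. For an overdamped particle, the connection can be made arbitrarily short if any potential is allowed [3], and the least dissipative connection between general densities is given by optimal transport [4]. Fast expansions, however, require repulsive potentials. Once these are forbidden there is a minimum connection time, and finding it is the brachistochrone problem.

This problem has had no comparably general treatment. The solutions we know of rely on closed equations for a few moments. They concern harmonic traps with bounded stiffness [5] or controlled temperature [6], and granular gases in the Sonine approximation [7]. Recent speed limits for active systems are also derived from moment equations [8,9].

Patrón, Plata and Prados [10] posed the problem for the Brownian gyrator [11,12], a particle in a two-dimensional trap whose coordinates feel different temperatures. They asked how fast two non-equilibrium steady states (NESSs) can be connected if the potential is never repulsive and its stiffness may be very large. Within a two-parameter family of harmonic traps, they built bang-bang protocols that alternate instantaneous compressions with free diffusion.

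Here we keep their two physical assumptions and drop the restriction to harmonic traps. The potential may be any convex function, in any dimension, and the end states need not be Gaussian. No moment closure is then available.

One might expect harmonic traps to remain optimal between Gaussian states, as they are for dissipation. A convex potential pushes no two points apart, so it seems that a narrow direction can only be widened by waiting for diffusion. We show that this expectation fails at every positive tolerance. A convex potential can fold a long, thin distribution into a short, wide one. What limits the connection is a list of volumes, one in each dimension from $1$ to $n$ (Theorem 1). For needle-shaped initial states the folding can be done without loss, which gives a sharp constant (Theorem 2). In one dimension there is no room to fold, and a single diffusion window followed by a single compression is optimal (Theorem 3).

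Several ingredients come from geometry and probability.

- Our speed limit adapts to a noisy evolution the argument of Aishwarya and Li [13] for Gaussian convolutions under continuous contractions. Its one-dimensional form goes back to Lewis and Thompson [14].
- Conditions on products of side lengths, attained by folding, appear in Guth's work on expanding embeddings of rectangles [15]. There the smallest sides enter, no measure is transported, and the maps need not come from a potential.
- Realising a contraction by a continuous motion in extra dimensions is a device of Alexander and of Bezdek and Connelly [16]. We show that such a motion can be driven by convex potentials.
- That rotations are products of positive matrices is due to Ballantine; see [17] for its use in control.

Section II defines the model, and Sec. III derives a speed limit. Section IV poses the control problem and states the theorems. The fast protocols are constructed in Sec. V and applied to the gyrator in Sec. VI. Section VII discusses the results and their limitations. The remaining proofs are in the appendices.

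## II. Model

With the friction coefficient and Boltzmann's constant set to one, the position $X\in\mathbb R^n$ obeys
$$dX=-\nabla U(X,t)\,dt+\sqrt{2\mathbb T}\,dB .\tag{1}$$
The temperature matrix $\mathbb T$ is constant and positive definite, and $T$ denotes its largest eigenvalue. We write $\rho_t$ for the law of $X_t$, and $\gamma_t$ for the centred Gaussian with covariance $2Tt\,\mathbb I$.

A protocol is *admissible* if $U(\cdot,t)$ is convex, $\nabla U$ is piecewise continuous in $t$ and bounded at $x=0$, and $\nabla U(\cdot,t)$ is $k_{\max}$-Lipschitz for some finite $k_{\max}$. We put no common bound on $k_{\max}$. This is the infinite-compression setting of [10].

Convexity gives $(\nabla U(x,t)-\nabla U(x',t))\cdot(x-x')\ge0$. Hence the noiseless flow $\Phi_t$ of Eq. (1) is 1-Lipschitz, and Itô's formula yields
$$\big\langle|X_t-\Phi_t(X_0)|^2\big\rangle\le 2nTt .\tag{2}$$

The gyrator has $n=2$, $\mathbb T=\mathrm{diag}(T_x,T_y)$ and $U=\frac k2(x^2+y^2)+uxy$, with $|u|<k$. Its NESS is Gaussian. In normal modes the covariance is [10]
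$$\Sigma=\begin{pmatrix}\bar T/(k+u)&\delta T/k\\ \delta T/k&\bar T/(k-u)\end{pmatrix},\qquad \bar T=\frac{T_x+T_y}2,\quad \delta T=\frac{T_x-T_y}2 .\tag{3}$$

## III. Speed limit for non-repulsive driving

For a finite measure $\mu$ and $h>0$, let
$$\mathcal E_h(\mu)=\sup_A\,[\mu(A)-h|A|] ,$$
where $|A|$ is the volume of $A$. For a density this is $\int(\mu-h)_+$, the mass above level $h$. Convolution with a probability density does not increase it.

For probability measures on the line, write $\nu\preceq\mu$ if their quantile functions satisfy
$$Q_\nu(w')-Q_\nu(w)\le Q_\mu(w')-Q_\mu(w),\qquad 0<w<w'<1 .$$
This is the dispersive order. It holds exactly when $\nu$ is the image of $\mu$ under a non-decreasing 1-Lipschitz map, and it is preserved under weak limits.

**Proposition 1.** *Let $\mu_s$ be the evolution of a finite measure $\mu$ under an admissible protocol, and let $0\le t'<t$. Then*
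$$\mathcal E_h(\mu_{t'})\ge\mathcal E_h(\mu*\gamma_t)\quad\text{for all }h>0.\tag{4}$$
*If $n=1$ and $\mu$ has mass one, then also $\mu_{t'}*\gamma_{t-t'}\preceq\mu*\gamma_t$.*

*Proof.* For $0\le s\le t'$ put $r_s=\mu_s*\gamma_{t-s}$. Let $\langle\cdot\rangle_y$ be the average over $x$ with weight proportional to $\gamma_{t-s}(y-x)\mu_s(dx)$, and set $G(y)=\langle\nabla U(x,s)\rangle_y$. Itô's formula gives
$$\partial_sr=\nabla\cdot(rG)-\nabla\cdot[(T\mathbb I-\mathbb T)\nabla r].$$
As in [13], differentiating the weight gives, for two independent copies $x,x'$,
$$\nabla\cdot G=\frac{\big\langle(\nabla U(x,s)-\nabla U(x',s))\cdot(x-x')\big\rangle_y}{4T(t-s)}\ge0 .$$

Let $\varphi$ be smooth, convex and zero near the origin. Since $r_s$ vanishes at infinity uniformly in $s$, the functions $\varphi(r_s)$ are supported in a fixed compact set. Integration by parts gives
$$\frac d{ds}\int\varphi(r)=\int[r\varphi'(r)-\varphi(r)]\,\nabla\cdot G+\int\varphi''(r)\,\nabla r\cdot(T\mathbb I-\mathbb T)\nabla r\ \ge0 .$$
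Letting $\varphi(r)\to(r-h)_+$, we obtain $\mathcal E_h(r_0)\le\mathcal E_h(r_{t'})\le\mathcal E_h(\mu_{t'})$.

For $n=1$ the second term in $\partial_sr$ vanishes, so each quantile of $r_s$ moves with velocity $-G$. Since $G$ is non-decreasing, the distance between two quantiles cannot grow. ∎

## IV. The brachistochrone problem. Main results

### A. Connection time, widths and shapes

Let $d(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$ be the total variation distance. For an initial law $\rho_i$, a target density $\rho_f$ and a tolerance $0<\varepsilon<1$, the minimum connection time is
$$t_\varepsilon=\inf\{t\ge0:\ d(\rho_t,\rho_f)<\varepsilon\text{ for some admissible protocol}\}.\tag{5}$$
We also set $t_0=\lim_{\varepsilon\to0}t_\varepsilon$. If $\rho_f$ is a steady state, switching to its potential keeps the error below $\varepsilon$ at all later times.

Let $\mathcal K$ be a set of probability densities that is precompact in $L^1(\mathbb R^n)$. A state has *shape in $\mathcal K$* and *widths* $a_1\ge\dots\ge a_n>0$ if it is the law of
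$$x_0+R\,\mathrm{diag}(a)\,Z ,$$
where $R$ is a rotation and the density of $Z$ belongs to $\mathcal K$.

Any finite set of densities is allowed. So is the set of all log-concave densities with zero mean and unit covariance, because it is tight and weak convergence within it implies $L^1$ convergence [18]. This last choice covers every NESS of a harmonic trap and every equilibrium state of a convex trap. The widths are then the principal standard deviations.

### B. Main results

For initial widths $a_j$, target widths $b_j$ and $\lambda>0$, define
$$\tau(\lambda)=\min\Big\{t\ge0:\ \prod_{j\le k}(a_j^2+2Tt)\ge\prod_{j\le k}(\lambda b_j)^2\ \text{ for }k=1,\dots,n\Big\}.\tag{6}$$

**Theorem 1 (volume law).** *There is a constant $C=C(n,\varepsilon,\mathcal K)$ such that, for every temperature matrix and every pair of states with shapes in $\mathcal K$,*
$$\tau(1/C)\le t_\varepsilon\le\tau(C).\tag{7}$$

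The constant does not depend on the widths, the orientations or the temperatures. It multiplies the size of the target, so the two bounds on the time need not be comparable near the threshold where $\tau$ vanishes.

The constant can be made sharp when the initial state is a needle. Let $\xi$ have a fixed density $p$ on $\mathbb R$, let $e_L$ be unit vectors, and take
$$X_0=L\xi\,e_L+\zeta_L,\qquad \zeta_L\perp e_L,\qquad L^{1/(n-1)}\zeta_L\to0\ \text{ in probability as }L\to\infty .\tag{8}$$
For a fixed target density $\rho_f$, define
$$\Delta(v)=\sup_{h>0}\Big[\int_{\{p>vh\}}p-\int_{\{\rho_f>h\}}\rho_f\Big],\qquad v_\varepsilon=\inf\{v>0:\Delta(v)<\varepsilon\}.\tag{9}$$
The function $\Delta$ is non-negative and non-increasing. As $\varepsilon\to0$, $v_\varepsilon$ therefore increases to $v_0=\inf\{v:\Delta(v)=0\}$, which may be infinite.

**Theorem 2 (needles).** *Let $n\ge2$, and suppose that at most one eigenvalue of $\mathbb T$, counted with multiplicity, is smaller than $T$. For every $\kappa>1$ there is $A=A(n,\kappa)$ such that, for the initial states (8) and any target density,*
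$$\frac{v_{A\varepsilon}}\kappa\le\liminf_{L\to\infty}L(4\pi Tt_\varepsilon)^{\frac{n-1}2}\le\limsup_{L\to\infty}L(4\pi Tt_\varepsilon)^{\frac{n-1}2}\le v_\varepsilon .\tag{10}$$
*In particular, both limits tend to $v_0$ as $\varepsilon\to0$.*

The condition on the temperatures is automatic for $n=2$. As an example, a uniform needle of length $L$ fills a container of volume $\mathcal V$, of any shape, in the time $(\mathcal V/L)^{2/(n-1)}/(4\pi T)$ in this iterated limit.

**Theorem 3 (one dimension).** *For $n=1$, any initial law and any target density,*
$$t_0=\inf\{t\ge0:\ \rho_f\preceq\rho_i*\gamma_t\}.\tag{11}$$
*If both ends are equilibrium states of $C^2$ potentials whose second derivatives lie between positive constants, then for every $t>t_0$ an admissible protocol gives $\rho_t=\rho_f$ exactly.*

The proofs are in Appendices B, C and D.

## V. Constructing the fast protocols

### A. Instantaneous compressions

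Call a map of $\mathbb R^n$ a *squeeze* if it is a locally uniform limit of noiseless flows of admissible protocols. Squeezes generalise the instantaneous bangs of [10]. They are 1-Lipschitz. Their class is closed under composition, locally uniform limits, and conjugation by isometries and dilations.

**Lemma 1.** *Suppose that finitely many squeezes, and windows of free diffusion of total length $t$, take $\rho_i$ to a law $\mu$ with $d(\mu,\rho_f)<\varepsilon$. Then $t_\varepsilon\le t$.*

We say that a map $\Phi$ has *cost* at most $K\ge1$ if $\Phi/K$ is a squeeze. By conjugation with dilations, costs multiply under composition. A protocol of bounded cost can thus be run at the price of shrinking the final state by a bounded factor.

**Lemma 2.**

*(a) If $\varphi$ is convex and $\nabla\varphi$ is 1-Lipschitz, then $\nabla\varphi$ is a squeeze.*

*(b) There is $c_n\in(0,1]$ such that every matrix with positive determinant and norm at most $c_n$ is a squeeze.*

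*(c) A shear $x_j\mapsto x_j+g(x_l)$, $l\ne j$, has a cost bounded in terms of $n$ and the Lipschitz constant of $g$.*

*(d) Let $n\ge2$, and let $(z_\alpha)$ and $(z'_\alpha)$ each be a list of $N$ distinct points. There are $c,r>0$ and a squeeze that translates each ball $B(z_\alpha,r)$ onto $B(cz'_\alpha,r)$.*

Both lemmas are proved in Appendix A. Part (a) includes translations, symmetric matrices with spectrum in $[0,1]$, and maps that act on each coordinate by a non-decreasing 1-Lipschitz function. It also includes the proximal map $(\mathbb I+\partial V)^{-1}$ of a closed proper convex function $V$, which is the 1-Lipschitz gradient of a convex function by Moreau's theorem [19].

### B. Folding a box

The next step trades length for width, at a cost that does not depend on how much is traded.

**Lemma 3.** *Let $b\le b'$, let $N$ be a positive integer, and let $0<\eta\le1/2$. A map acting on two coordinates, with cost at most $K(n,\eta)$, takes the uniform law on $[0,Nb']\times[0,b]$ to within $\eta$ of the uniform law on $[0,Nb]\times[0,b']$.*

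*Proof.* Apply to $x$ the continuous piecewise linear map that sends each interval $[mb',(m+1-\eta)b']$ onto $[3mb',(3m+1)b']$. It is increasing and $2/\eta$-Lipschitz. The result is within $\eta$ of the uniform law on the blocks
$$\{(3mb'+s,\ y):\ 0\le s\le b',\ 0\le y\le b\},\qquad m=0,\dots,N-1 .$$

Let $g$ be the $3b'$-periodic function with $g(s)=s$ on $[-b',b']$ and slope $-2$ on $[b',2b']$. Apply the shears $y\mapsto y+g(x)$, $x\mapsto x-y$ and $y\mapsto y+g(x)$, in this order. On each block they act as
$$(3mb'+s,\,y)\mapsto(3mb'+s,\,y+s)\mapsto(3mb'-y,\,y+s)\mapsto(3mb'-y,\,s).$$
This is the familiar three-shear rotation, performed on all blocks at once. Each block now has width $b$ and height $b'$. A non-decreasing 1-Lipschitz map of $x$ closes the gaps. Lemma 2 bounds the cost of each of the five maps. ∎

### C. Folding a line without loss

A sharp constant requires a fold with no shrinking factor. This is possible for a distribution of zero thickness.

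**Lemma 4.** *Let $g:\mathbb R\to\mathbb R^{n-1}$ be 1-Lipschitz and let $0<\theta<\pi/2$. There is a squeeze that sends $(x,0)$ to $(x\cos\theta,\ g(x)\sin\theta)$ for all $x$.*

*Proof.* Fix an integer $J$ and put
$$(\alpha_j,\beta_j)=\cos^j(\theta/J)\,\big(\cos(j\theta/J),\ \sin(j\theta/J)\big),\qquad z_j(x)=(\alpha_jx,\ \beta_jg(x)),$$
for $j=0,\dots,J$. Each vector $(\alpha_j,\beta_j)$ is an orthogonal projection of the previous one. Hence
$$\alpha_j(\alpha_{j-1}-\alpha_j)=\beta_j(\beta_j-\beta_{j-1})=:\omega_j\ge0 .$$
Define the quadratic form
$$q(x,y)=\tfrac12(\alpha_{j-1}/\alpha_j-1)\,x^2+\tfrac12(\beta_{j-1}/\beta_j-1)\,|y|^2 ,$$
so that $z_{j-1}=z_j+\nabla q(z_j)$. This form is a saddle. Nevertheless, for $z=z_j(x)$ and $z'=z_j(x')$,
$$q(z')-q(z)-\nabla q(z)\cdot(z'-z)=\tfrac12\omega_j\big(|x-x'|^2-|g(x)-g(x')|^2\big)\ge0 .$$

Let $V$ be the supremum of the tangent planes of $q$ at the points of the curve $z_j$. It is closed and convex. By the last inequality it agrees with $q$ on the curve, and $\nabla q\in\partial V$ there. Its proximal map therefore sends $z_{j-1}(x)$ to $z_j(x)$.

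Composing these $J$ squeezes takes $z_0$ to $z_J$. Since $\cos^J(\theta/J)\to1$, the Arzelà–Ascoli theorem gives the required limit. ∎

For $\theta$ close to $\pi/2$, a needle can thus be laid along a zigzag while keeping almost all its length. The protocol behind Theorem 2 folds the needle into parallel strokes, lets them thicken by free diffusion, and then packs them together.

## VI. Minimum connection time for the Brownian gyrator

Let $t^{\rm h}_\varepsilon$ be the minimum time between two Gaussian states when $U$ is restricted to convex quadratic functions. This class contains the control set of [10].

Under such a protocol the state remains Gaussian, with covariance $M\Sigma_iM^{\mathsf T}+\Gamma$, where $\|M\|\le1$ and $\|\Gamma\|\le2Tt$. Its $j$-th largest eigenvalue is at most $a_j^2+2Tt$. By counting dimensions, there is a direction in which its variance is at most $a_j^2+2Tt$ and that of the target is at least $b_j^2$. Comparing the two marginals gives
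$$t^{\rm h}_\varepsilon\ge\max_j\frac{\lambda_\varepsilon b_j^2-a_j^2}{2T}.\tag{12}$$
Here $\lambda_\varepsilon>0$ is the infimum of the variance ratio of two one-dimensional Gaussians at distance less than $\varepsilon$. It tends to one as $\varepsilon\to0$.

Now fix the temperatures and a target NESS, and let the initial NESS approach the marginal lines $|u_i|=k_i$. We consider two regimes.

**Fixed $k_i$.** Equation (3) gives $a_1\to\infty$, $a_1a_2\to\infty$ and $a_2^2\le\bar T/k_i$. By Theorem 1, $t_\varepsilon=0$ once $k_i-|u_i|$ is small enough. In contrast, Eq. (12) stays bounded away from zero for every target with $\lambda_\varepsilon b_2^2>\bar T/k_i$.

**Large $k_i$, with $k_i^2-u_i^2\to\infty$.** Now $a_1^2\simeq\bar T/(k_i-|u_i|)$ and $a_1a_2\to0$. Theorem 2 applies, with $L=a_1$ and $p$ the standard normal density.

For a planar Gaussian, $\int_{\{\rho_f>h\}}\rho_f=(1-2\pi b_1b_2h)_+$. Write $v=\pi b_1b_2w$ and $vh=p(x)$. For $w\ge1$,
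$$\Delta(v)=2\sup_{x\ge0}\Big[\frac{p(x)}w-\int_x^\infty p\Big]=2\Big[\frac{p(w)}w-\int_w^\infty p\Big].$$
This is asymptotic to $2p(w)/w^3$ for large $w$. Thus $v_\varepsilon^2\sim2\pi^2\det\Sigma_f\,\ln(1/\varepsilon)$, and $v_{A\varepsilon}\sim v_\varepsilon$ for fixed $A$. Equation (10) becomes
$$t_\varepsilon\simeq\frac{\pi\det\Sigma_f}{2\,\bar T\max(T_x,T_y)}\,(k_i-|u_i|)\,\ln\frac1\varepsilon .\tag{13}$$
Precisely, the upper and lower limits of the ratio of the two sides, taken along the initial states, both tend to one as $\varepsilon\to0$.

At fixed tolerance, Eq. (10) shows that the minimum time vanishes with $k_i-|u_i|$. Every harmonic protocol needs at least $\lambda_\varepsilon b_2^2/(2T)-o(1)$.

## VII. Summary and discussion

We have studied the brachistochrone over all convex potentials, with no moment closure. In one dimension it is given exactly by the dispersive order. In higher dimensions, at fixed tolerance, it is governed by the volumes in Eq. (6), up to a constant in the size of the target. For needles we have also found the sharp prefactor. The mode-by-mode limit (12) is thus a property of harmonic traps, and does not follow from the absence of repulsion.

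Our lower bounds use only that the force never pushes two points apart. They therefore hold for non-conservative forces with this property, and the three theorems are unchanged if such forces are admitted.

The results have three main limitations. First, the folding protocols need very stiff potentials with fine spatial structure, and we have not estimated the stiffness or the work they require. Second, the best constant in Theorem 1 remains unknown. Third, that constant must depend on the tolerance, as Appendix E shows, because exact Gaussian tails impose further conditions. We have not determined $t_0$ for $n\ge2$, nor shown that anharmonic traps keep their advantage between Gaussian states at zero tolerance.

## Appendix A: Properties of squeezes

*Proof of Lemma 1.* If $V(x,s)$, $0\le s\le1$, is admissible, then $V(x,t/\delta)/\delta$ has the same noiseless flow and lasts a time $\delta$. By Eq. (2), the effect of the noise vanishes as $\delta\to0$. All the maps involved are 1-Lipschitz, so the approximations can be chained. We obtain admissible protocols whose durations tend to $t$ and whose final laws $\mu_m$ converge weakly to $\mu$.

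Append a short window of free diffusion, with Gaussian kernel $g$. Then $\mu_m*g\to\mu*g$ pointwise, and hence in $L^1$. Moreover,
$$d(\mu*g,\rho_f)\le d(\mu,\rho_f)+d(\rho_f*g,\rho_f),$$
which is less than $\varepsilon$ for all sufficiently short windows. ∎

*Proof of Lemma 2.* (a) After mollifying $\varphi$ and averaging it with a small weight on $|x|^2/2$, we may assume that it is smooth, with Hessian $H$ between $\eta\mathbb I$ and $\mathbb I$. The maps $P_s(x)=(1-s)x+s\nabla\varphi(x)$ are diffeomorphisms. Their velocity field $(\partial_sP_s)\circ P_s^{-1}$ has Jacobian
$$(H-\mathbb I)\,[(1-s)\mathbb I+sH]^{-1},$$
which is symmetric, bounded and negative semidefinite. The field is therefore the force of an admissible potential.

(b) The case $n=1$ follows from (a). Otherwise let $P=\mathrm{diag}(1,\frac12,1,\dots,1)$, and let $P_\phi$ be its conjugate by a rotation of angle $\phi$ in the first coordinate plane. Take the polar decomposition $P_\phi P=SR$. Since $S\ge\mathbb I/4$, the matrix $R/4=(S^{-1}/4)P_\phi P$ is a squeeze.

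The angle of the planar rotation $R$ is continuous and odd in $\phi$. It is nonzero at $\phi=\pi/4$, where $P_\phi P$ is not symmetric. So all sufficiently small planar rotations have cost at most 4. Every rotation is a product of boundedly many of these, and polar decomposition gives the claim.

(c) Let $g$ be $\Lambda$-Lipschitz and put $f(x)=g(x)+(\Lambda+1)x$, whose slope lies in $[1,2\Lambda+1]$. The shear is obtained by applying, in order,
$$x_l\mapsto f(x_l),\qquad x_j\mapsto x_j+x_l,\qquad x_l\mapsto f^{-1}(x_l),\qquad x_j\mapsto x_j-(\Lambda+1)x_l .$$
Parts (a) and (b) bound the four costs.

(d) Since $n\ge2$, the two lists can be joined by smooth paths $z_\alpha(s)$, $0\le s\le1$, without collisions. Put $w_\alpha=e^{-\Lambda s}z_\alpha$, and define the affine functions
$$f_\alpha(x)=\tfrac12\Lambda|w_\alpha|^2-\dot w_\alpha\cdot(x-w_\alpha).$$
For large $\Lambda$, all $s$ and all $\alpha\neq\beta$,
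$$f_\beta(w_\beta)-f_\alpha(w_\beta)=e^{-2\Lambda s}\big[\tfrac12\Lambda|z_\beta-z_\alpha|^2+\dot z_\alpha\cdot(z_\beta-z_\alpha)\big]>0 .$$
By compactness, $\max_\alpha f_\alpha=f_\beta$ on $B(w_\beta,2r)$ for some $r>0$ independent of $s$ and $\beta$. Mollifying this maximum at scale $r$ gives an admissible potential whose force equals $\dot w_\beta$ on $B(w_\beta,r)$. Take $c=e^{-\Lambda}$. ∎

## Appendix B: Proof of the volume law

Write $s_j=(a_j^2+2Tt)^{1/2}$ and $S=\mathrm{diag}(s)$. All constants depend only on $n$, $\varepsilon$ and $\mathcal K$.

### 1. Lower bound

Suppose that $d(\rho_t,\rho_f)<\varepsilon$, and put $\eta=(1-\varepsilon)/5$. By precompactness there is $M\ge1$ such that every density in $\mathcal K$ has mass at most $\eta$ outside $[-M,M]^n$, and mass at most $\eta$ where it exceeds $M$.

Fix $k$. With probability at least $1-\eta$, $X_0$ lies in a box with sides $2Ms_j$. This box is covered by at most $2^k\prod_{j\le k}(s_j/s_k)$ cubes of side $2Ms_k$. By Eq. (2) and Markov's inequality, $X_t$ lies with probability at least $1-2\eta$ in a union $E$ of that many balls of radius
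$$r=\big(M\sqrt n+\sqrt{n/\eta}\,\big)s_k .$$
After a mass $2\eta$ is discarded, the target gives each such ball a mass at most $M(2M)^{n-k}\prod_{j\le k}(2r/b_j)$. Therefore
$$1-2\eta-\varepsilon\le\rho_f(E)\le2\eta+C'\prod_{j\le k}\frac{s_j}{b_j}.$$
The product is at least $\eta/C'$ for every $k$. Hence $t\ge\tau(1/C)$ whenever $C\ge\max(1,C'/\eta)$.

### 2. Diffusion at the highest temperature

We turn to the upper bound. Translate the initial state so that $x_0=0$, and split the time $t$ into $n$ equal windows of free diffusion. Before window $j$, apply $c_n$ times a rotation that brings the $j$-th axis of the initial state onto a hottest direction. After the last window, return these axes to the coordinate axes in the same way.

The result is $c\,(\mathrm{diag}(a)Z+W)$, with $c=c_n^{n+1}$. Here $W$ is a centred Gaussian independent of $Z$, and
$$\frac{2Tt}n\,\mathbb I\le\mathrm{Cov}\,W\le2Tt\,c_n^{-2n}\,\mathbb I .$$

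Write this state as $cSZ'$. The possible densities of $Z'$ form a precompact set $\mathcal K'$ that depends only on $n$ and $\mathcal K$. Indeed, they are tight, and for each $j$ one of two cases occurs:

- If $a_j^2\ge s_j^2/2$, a shift of $Z'$ along axis $j$ amounts to a shift of $Z$ at most $\sqrt2$ times as large.
- Otherwise $Z'$ contains an independent Gaussian summand of variance $1/(2n)$ along that axis.

Translations are thus equicontinuous in $L^1$, and the Kolmogorov–Riesz criterion applies.

### 3. Changing the shape

**Lemma 5.** *Given a precompact set of densities and $\eta>0$, there is $K$ with the following property. For any $Z,\tilde Z$ with densities in the set, and any positive diagonal matrix $D$ with non-increasing entries, a map of cost at most $K$ takes the law of $DZ$ to within $\eta$ of the law of $D\tilde Z$.*

*Proof.* Let $\mathcal G$ be the group generated by increasing bi-Lipschitz maps of one coordinate and by Lipschitz shears $x_j\mapsto x_j+g(x_l)$ with $l<j$. If $\psi$ is a generator, then $D\psi D^{-1}$ is a map of the same type. The Lipschitz constant of its defining function is no larger, because $D_{jj}\le D_{ll}$. For each $\psi\in\mathcal G$, the cost of $D\psi D^{-1}$ is therefore bounded independently of $D$.

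Bijections preserve $d$. By taking inverses and using a finite net, it is enough to bring a single density arbitrarily close to the uniform law on $[0,1]^n$ with an element of $\mathcal G$. We may assume that the density is supported on a cube $[-M,M]^n$, and is positive and constant on each cell of a finite grid there.

The Knothe–Rosenblatt map [20] makes this density uniform. For $j=n,n-1,\dots,1$, it replaces $x_j$ by its conditional distribution function $F_\sigma(x_j)$, where $\sigma$ is the grid cell of $(x_1,\dots,x_{j-1})$. Each $F_\sigma$ is an increasing bi-Lipschitz map from $[-M,M]$ onto $[0,1]$.

Outside thin neighbourhoods of the grid hyperplanes, each of these steps agrees with an element of $\mathcal G$. To see this, choose Lipschitz functions $g_l$ that are constant on the slightly shortened grid intervals. Arrange that the values $G_\sigma$ of $\sum_{l<j}g_l(x_l)$ on different cells are more than $2M+1$ apart. Add this sum to $x_j$. Then apply an increasing bi-Lipschitz map equal to $G_\sigma+F_\sigma(\cdot-G_\sigma)$ on each window $G_\sigma+[-M,M]$, and subtract the sum again. The excluded neighbourhoods have arbitrarily small mass. ∎

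### 4. Changing the widths

Take $t=\tau(C)$, with $C$ still to be chosen. By Lemma 5, a map of bounded cost takes $SZ'$ close to the uniform law on a box with sides $s_j$.

Round each $s_j$ up to a power of two $\hat s_j$, and each $Cb_j$ down to a power of two $\hat b_j$. Then
$$\prod_{j\le k}\hat s_j\ge\prod_{j\le k}\hat b_j\quad\text{for all }k .$$
Stretching the box to sides $\hat s_j$ has cost at most 2.

We claim that at most $n-1$ applications of Lemma 3, together with shrinking, rotations and translations, produce the sides $\hat b_j$. If $\hat s_n\ge\hat b_1$, shrinking suffices. Otherwise choose $j$ with $\hat s_j\ge\hat b_1>\hat s_{j+1}$, and fold
$$(\hat s_j,\ \hat s_{j+1})\longmapsto(\hat s_j\hat s_{j+1}/\hat b_1,\ \hat b_1).$$
Set the side $\hat b_1$ aside. The remaining list is still ordered. The product of its first $k$ entries is at least $\hat b_1^k$ for $k<j$, and equals $\hat s_1\cdots\hat s_{k+1}/\hat b_1$ for $k\ge j$. In both cases it is at least $\hat b_2\cdots\hat b_{k+1}$, so the claim follows by induction.

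Finally, stretch to sides $Cb_j$, restore the target shape by Lemma 5, and rotate. The number of steps is bounded in terms of $n$. Their errors add, since maps do not increase $d$. We obtain a map $\Phi$ that takes $SZ'$ to within $\varepsilon/2$ of a translate of the target dilated by $C$. Its cost is at most some $K$ that does not depend on $C$.

For $C\ge K/c$, the map $x\mapsto\Phi(x/c)/C$ is a squeeze. Followed by a translation, it takes the actual state $cSZ'$ to within $\varepsilon/2$ of $\rho_f$. Lemma 1 gives $t_\varepsilon\le\tau(C)$. ∎

## Appendix C: Proof of the sharp law for needles

For fixed $v>0$, let $t=t(L)$ be defined by $L(4\pi Tt)^{(n-1)/2}=v$. All $o(1)$ terms refer to $L\to\infty$.

### 1. Lower bound

Suppose that the lower limit in Eq. (10) is less than $v$. Along a subsequence there are protocols of duration $t'<t$ with $d(\rho_{t'},\rho_f)<\varepsilon$. Fix $h,\eta>0$ and put
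$$H=\{p>\kappa vh\},\qquad F=\{\rho_f>h\},\qquad\Delta_h=\int_Hp-\rho_f(F).$$
Choose a compact set $F'\subset F$ with $\rho_f(F\setminus F')<\eta$. Choose $r>0$ so that its $2r$-neighbourhood $F''$ satisfies $\rho_f(F'')<\rho_f(F)+\eta$.

Cut the axis of the needle into intervals of length $\delta=t^{1/4}$. Call an interval *outer* if the noiseless flow takes its midpoint farther than $r$ from $F'$. By Eqs. (2) and (8), up to probability $o(1)$, particles from outer intervals end outside $F'$ and all the others end inside $F''$.

Let $\mu$ be the part of the initial law for which $\xi\in H$ and $L\xi$ lies in an outer interval. Its mass satisfies
$$|\mu|\ge\int_Hp-\rho_{t'}(F'')-o(1)\ge\Delta_h-\varepsilon-\eta-o(1).\tag{C1}$$
Its evolution obeys $\mu_{t'}\le\rho_{t'}$ and $\mu_{t'}(F')=o(1)$. Since $\rho_f\le h$ outside $F$,
$$\mathcal E_h(\mu_{t'})\le\varepsilon+\eta+o(1).\tag{C2}$$

Let $f(x)$ be the density of $\mu$ along the axis, and $\gamma_t^\perp(y)$ the transverse factor of $\gamma_t$. We claim that $\mu*\gamma_t$ is within $o(1)$ of $f(x)\gamma_t^\perp(y)$ in $L^1$. The displacement $\zeta_L$ is negligible because $\zeta_L/\sqrt t\to0$ in probability. For the axial convolution,
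$$\|f(\cdot-z)-f\|_1\le\|(p1_H)(\cdot-z/L)-p1_H\|_1+\mathrm{Prob}\big[\mathrm{dist}(L\xi,\delta\mathbb Z)\le|z|\big].$$
Both terms tend to zero for $z=O(\sqrt t)$, because $p\in L^1$ and $\sqrt t/\delta\to0$. This proves the claim.

Wherever $f>0$ we have $f\gamma_t^\perp(0)>\kappa h$. It follows that
$$\mathcal E_h(\mu*\gamma_t)\ge c\,|\mu|-o(1),\qquad c=\int\big(\gamma_t^\perp-\gamma_t^\perp(0)/\kappa\big)_+>0,\tag{C3}$$
where $c$ depends only on $n$ and $\kappa$.

Combine (C1)–(C3) with Proposition 1, and let $\eta\to0$. We obtain $\Delta_h\le(1+1/c)\varepsilon$ for every $h$. With $A=2+1/c$ this gives $\Delta(\kappa v)<A\varepsilon$, and so $v\ge v_{A\varepsilon}/\kappa$.

### 2. Matching pieces of the needle with cells of the target

For the upper bound let $v>v'>v_\varepsilon$, and put $\Delta'=\Delta(v')<\varepsilon$. Let $Y$ have density $\rho_f$. By Eq. (9), for $w>\Delta'$ the $(w-\Delta')$-quantile of $p(\xi)/v'$ is at most the $w$-quantile of $\rho_f(Y)$. Hence there is a coupling $\Pi$ of $\xi$ and $Y$ under which $p(\xi)\le v'\rho_f(Y)$ with probability at least $1-\Delta'$.

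Let $\tilde p$ and $\tilde\rho$ be the averages of $p$ and $\rho_f$ over fine grids. As the mesh vanishes they converge in $L^1$, and the ratios $\tilde p(\xi)/p(\xi)$ and $\tilde\rho(Y)/\rho_f(Y)$ tend to one in probability. We can therefore keep finitely many pairs $(J,P)$, each consisting of a grid interval and a grid cube with $\tilde p|_J<v\tilde\rho|_P$, whose total $\Pi$-mass is at least $1-\Delta'$ up to an arbitrarily small error.

Subdivide the cubes into cells of a common small side $\ell$. Give each kept pair its own cells of $P$, with total $\tilde\rho$-mass just below $\Pi(J\times P)$. Give each of these cells its own subinterval of $J$ with the same mass under $\tilde p$.

This produces non-overlapping intervals $I_1,\dots,I_N$, ordered from left to right, distinct cells $P_\alpha=\ell z'_\alpha+[0,\ell]^n$ with $z'_\alpha\in\mathbb Z^n$, and common masses $m_\alpha$. They satisfy
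$$\ell^n<v|I_\alpha|,\qquad d(p,\tilde p)+d(\rho_f,\tilde\rho)+1-\sum_\alpha m_\alpha<\varepsilon .$$
By Lemma 1, it remains to take the uniform law on each $LI_\alpha$ arbitrarily close to the uniform law on $P_\alpha$. This must be done for all $\alpha$ at once, using squeezes and a diffusion window of length $t$.

### 3. The protocol

Choose coordinates with $\mathbb T=\mathrm{diag}(T,\dots,T,T')$. Take $\eta>0$ so small that
$$\ell^n<(1-\eta)^{n+1}v|I_\alpha|\quad\text{for all }\alpha,\tag{C4}$$
and set $\sin\theta=1-\eta$. Let $M_\alpha$ be the largest integer with $M_\alpha^{n-1}\ell\le(1-\eta)^2L|I_\alpha|$. Let $\sigma$ be such that a centred Gaussian of variance $2Tt$ has mass $1-\eta$ in $[-\sigma/2,\sigma/2]$. Then $\sigma\to0$, while $M_\alpha\sigma$ stays bounded.

Apply Lemma 2(d) to the points $z_\alpha=\alpha(1,\dots,1,0)$ and $z'_\alpha$, obtaining $c$ and $r$. Fix $R>\max(\ell,\ \ell/c,\ \ell\sqrt n/r)$, and a constant $R'$ larger than all the numbers $R+M_\alpha\sigma$.

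*Folding.* Project the needle onto its axis. Turn it onto the $x_1$-axis by repeated use of Lemma 4 with linear isometric $g$.

Let block $\alpha$ consist of $M_\alpha^{n-1}$ strokes of length $\ell$, parallel to the $x_n$-axis. They stand at the centres of a cubic array of $(n-1)$-dimensional cells of side $\sigma$, with lowest corner at $R'z_\alpha$. Visit the blocks in order. Within each block, visit the strokes alternately up and down, passing between neighbours with $x_1$ non-decreasing. The links between strokes and between blocks have total length $O(L\sigma)+O(1)=o(L)$.

Traverse the strokes of block $\alpha$ at speed $\sin\theta$, with parameter in $LI_\alpha$. They use a fraction $1-\eta-o(1)$ of this interval. For large $L$, the rest suffices to traverse the links at speed at most $\min(\sin\theta,\cos\theta)$.

The first coordinate of the resulting curve is non-decreasing and $\cos\theta$-Lipschitz. The other coordinates together are $\sin\theta$-Lipschitz. Lemma 4, followed by a non-decreasing 1-Lipschitz map of $x_1$, therefore lays the needle along this curve.

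*Diffusion.* Switch off the potential for the time $t$. Up to an error $(n-1)\eta+o(1)$, the uniform law on a stroke becomes a product of the uniform law in $x_n$ and $n-1$ Gaussians conditioned to the stroke's own cell.

*Flattening.* In each of the first $n-1$ coordinates, map each cell interval of block $\alpha$ onto an interval of length $\ell/M_\alpha$, using the conditioned Gaussian distribution function. Place the images side by side. The slope of this map is at most
$$\frac{\ell}{M_\alpha(1-\eta)\sqrt{4\pi Tt}}\ \longrightarrow\ \Big[\frac{\ell^n}{(1-\eta)^{n+1}v|I_\alpha|}\Big]^{1/(n-1)}<1,$$
by (C4). The projections of different blocks on these axes are separated by gaps longer than $R$. A single coordinatewise squeeze thus takes every block to the uniform law on $Rz_\alpha+[0,\ell]^n$, up to the errors already counted.

*Assembly.* The squeeze of Lemma 2(d), dilated by $R$, translates these cubes to $cRz'_\alpha+[0,\ell]^n$. A coordinatewise squeeze closes the gaps and places them on the cells $P_\alpha$.

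The total error for each $\alpha$ is at most $n\eta+o(1)$, and $\eta$ is arbitrarily small. Hence $t_\varepsilon\le t$ for large $L$. Since $v>v_\varepsilon$ was arbitrary, Theorem 2 follows. ∎

## Appendix D: Brachistochrone in one dimension

If $\rho_f\preceq\rho_i*\gamma_t$, then free diffusion for a time $t$, followed by a non-decreasing 1-Lipschitz map, produces $\rho_f$. Lemmas 1 and 2(a) give $t_0\le t$.

Conversely, let $t_0<\infty$. Take protocols with durations $t^{(m)}\to t_0$ and final laws $\rho^{(m)}\to\rho_f$. Proposition 1 gives
$$\rho^{(m)}*\gamma_{1/m}\preceq\rho_i*\gamma_{t^{(m)}+1/m}.$$
In the limit, $\rho_f\preceq\rho_*:=\rho_i*\gamma_{t_0}$. This proves Eq. (11).

Now assume the curvature bounds. Then $-(\ln\rho_*)''$ also lies between positive constants. For $t_0>0$, the lower bound holds because convolution preserves strong log-concavity [21], and the upper bound is $1/(2Tt_0)$.

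Describe a density $\rho$ by its median and its profile $f(w)=\rho(Q(w))$, so that $(\ln\rho)''=f\,\partial_w^2f$. The profiles $f_*$ and $f_f$ are concave, and the dispersive order says that $f_*\le f_f$. The ratio $f_f/f_*$ is the derivative of the monotone map from $\rho_f$ to $\rho_*$. It is bounded by Caffarelli's theorem [22], which makes this map Lipschitz when $-(\ln\rho_f)''$ is bounded above and $-(\ln\rho_*)''$ is bounded below by a positive constant.

Let the particle diffuse freely until $t_0$. In the remaining time, interpolate both the profile and the median linearly between those of $\rho_*$ and $\rho_f$. Define the force by
$$\partial_tQ=-U'-T(\ln\rho)'\quad\text{at }x=Q(w,t),$$
which is the Fokker–Planck equation written for the quantiles. Differentiating in $x$ gives
$$U''=\frac{\partial_tf}f-Tf\,\partial_w^2f .$$
Both $\partial_tf/f$ and $-f\,\partial_w^2f$ are non-negative, and both are bounded because $f_f/f_*$ is. The protocol is therefore admissible, and it ends exactly at $\rho_f$. ∎

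## Appendix E: On the role of the tolerance

Suppose that Theorem 1 held for planar Gaussians with $C$ independent of $\varepsilon$. Take $a=(L,C^2/L)$ and $b=(1,1)$, with $L$ large. Then $t_0=0$. By Eq. (2) and the Arzelà–Ascoli theorem, some 1-Lipschitz map $\Phi$ takes $\rho_i$ exactly to $\rho_f$.

Let $\Psi$ be a locally uniform limit of $\Phi(Rx)/R$ along a sequence $R\to\infty$, and put $\mathcal N(x)=(x_1^2/a_1^2+x_2^2/a_2^2)^{1/2}$. The contraction principle for large deviations [23], applied to the two Gaussians, gives
$$|z|=\min\{\mathcal N(x):\Psi(x)=z\}.$$

Let $|z|=1$ and let $x$ be a minimiser. For every $x'$ we have $\mathcal N(x')\ge|\Psi(x')|\ge1-|x'-x|$. Hence $|\nabla\mathcal N(x)|\le1$, which forces $|x_2|\le a_2^2$.

The part of the ellipse $\mathcal N=1$ with $|x_2|\le a_2^2$ has length at most $4a_2^2(1+a_1)$, which tends to zero as $L\to\infty$. Its image under the 1-Lipschitz map $\Psi$ cannot cover the unit circle. This is a contradiction, so $C$ must depend on $\varepsilon$.
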